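# A short proof of the oracle inequality for the normalized and standard Dantzig estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the oracle inequality of Mielniczuk and Szymanowski for the prediction error of the normalized Dantzig estimator in a possibly misspecified regression model. The original proof passes through the LASSO and a bound on the size of its support. We compare the estimator directly with the best $\ell^0$-penalized approximation of the mean, a device due to Candès and Plan. The resulting bound is stronger: it needs no weak sparsity assumption and does not involve the largest eigenvalue of the Gram matrix. The same argument covers correctly specified models and the standard Dantzig estimator.

**MSC 2010 subject classifications:** Primary 62J05, 62J07; secondary 90C25.

**Keywords and phrases:** Dantzig selector, oracle inequality, misspecified model, restricted eigenvalue, normalization.

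**Contents**

1. Introduction
   - 1.1 Regression model
2. Preliminaries and auxiliary results
3. Main results
   - 3.1 The normalized Dantzig estimator
   - 3.2 Case of correct model specification
   - 3.3 The standard Dantzig estimator

## 1. Introduction

### 1.1. Regression model

Suppose that we observe
$$Y=\mu+\varepsilon,$$
where $\mu\in\mathbb R^n$ is arbitrary and $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$. The mean is to be approximated by $\mu_\beta=X\beta$, where $X$ is a fixed $n\times p$ matrix with nonzero columns $x_1,\dots,x_p$ and $p\ge2$. Write $|\cdot|$, $\|\cdot\|$ and $|\cdot|_\infty$ for the $\ell^1$, $\ell^2$ and maximum norms. Let
$$D=\operatorname{diag}(\|x_1\|,\dots,\|x_p\|),\qquad X_0=XD^{-1},$$
so that the columns $z_1,\dots,z_p$ of $X_0$ are unit vectors.

Fix $A>2\sqrt2$ and $r=A\sigma\sqrt{\log p}$. The Dantzig constraint of Candès and Tao [5] defines the set
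$$V=\{\beta\in\mathbb R^p:\ |X_0^T(Y-X\beta)|_\infty\le r\},$$
which is closed and contains every least squares solution. The normalized and standard Dantzig estimators are
$$\hat\beta_N\in\arg\min_{\beta\in V}|D\beta|,\qquad \hat\beta_D\in\arg\min_{\beta\in V}|\beta|.$$
All results below hold for any choice of the minimizers. Put $\hat\mu_N=X\hat\beta_N$ and $\hat\mu_D=X\hat\beta_D$.

Let $J(\beta)$ be the support of $\beta$ and $\mathcal M(\beta)$ its size. For an index set $J$, let $\bar J$ be its complement and $\delta_J$ the restriction of $\delta$ to $J$. For real $t\ge1$ and $c\ge1$ the restricted eigenvalue coefficient is
$$\kappa(t,c)=\min_{1\le|J|\le t}\ \ \inf_{\delta\ne0:\ |\delta_{\bar J}|\le c|\delta_J|}\frac{\|X_0\delta\|}{\|\delta_J\|}.$$
We set $\kappa(t,c)=\kappa(1,c)$ for $0\le t<1$. A bound with a vanishing $\kappa$ in a denominator is read as $+\infty$, so in proofs we may assume that these coefficients are positive. The largest eigenvalue of $X_0^TX_0$ is denoted by $\lambda_{max}$.

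Our subject is the main oracle inequality of Mielniczuk and Szymanowski [7, Theorem 5]. Let $s\ge1$ be an integer, let $\eta,B>0$, and put $\kappa_\eta=\kappa(s,3+4/\eta)$. Their hypothesis is the weak sparsity condition that some $\bar\beta\in\mathbb R^p$ satisfies
$$\mathcal M(\bar\beta)\le s,\qquad \|\mu_{\bar\beta}-\mu\|\le\frac{Br}{\kappa_\eta}\sqrt{\mathcal M(\bar\beta)}.\tag{1}$$
Their conclusion is that, with probability at least $1-p^{1-A^2/8}$,
$$\|\hat\mu_N-\mu\|^2\le(1+\eta)\inf_{\mathcal M(\beta)\le s}\|\mu_\beta-\mu\|^2+\frac{C(\eta)sr^2}{\kappa_\eta^2}+\frac{9r^2s_0}{\kappa^2(s_0,1)},\tag{2}$$
where
$$C(\eta)=\frac{2(2+\eta)}{1+\eta},\qquad s_0=\frac{4s\lambda_{max}(B+3)^2}{\kappa_\eta^2}.$$

The difficulty is that a good sparse approximation of $\mu$ need not belong to $V$, and then the minimality of $\hat\beta_N$ cannot be applied to it. Bickel, Ritov and Tsybakov point this out before Proposition 6.3 of [2], the predecessor of (2), and use the LASSO as a feasible intermediary. The proof in [7] follows that route. It combines two oracle inequalities for the LASSO, a bound on the size of the LASSO support, and a comparison of the two estimators.

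The same obstacle appears in other settings. For random designs, Koltchinskii [6] restricts the oracle to vectors satisfying a population version of the constraint. For density estimation, Bertin, Le Pennec and Rivoirard [1] keep an extra term for the excess $\ell^1$ norm of the estimator.

We use a different intermediary, the minimizer of a noiseless $\ell^0$-penalized criterion. Its sparsity and its approximation error are both controlled by definition, and changing a single coordinate shows that it is feasible. This device is due to Candès and Plan [4], who used a rank-penalized version for matrix recovery; see Cai, Wang and Xu [3] for sparse vectors. Those papers bound the coefficient error in a correctly specified model under restricted isometry or incoherence conditions. A related feasibility property of penalized least squares estimators appears in [8].

Our contribution is to observe that this device applies to an arbitrary mean $\mu$ and replaces the whole LASSO part of the proof of (2), while improving the bound. We have not found this derivation in the literature. None of the cited results is assumed below.

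Section 2 contains two short lemmas. Section 3.1 deduces (2), and Sections 3.2 and 3.3 recover the companion Theorems 6, 8 and 9 of [7].

## 2. Preliminaries and auxiliary results

The coefficient $\kappa(t,c)$ is nonincreasing in $t$. Testing on a coordinate vector gives
$$\kappa(t,c)\le1\le\lambda_{max}.\tag{3}$$

Randomness enters only through the event
$$\mathcal A=\{|X_0^T\varepsilon|_\infty\le r/2\}.$$
Each $z_j^T\varepsilon$ is $N(0,\sigma^2)$. The tail bound $P(|N(0,1)|>u)\le e^{-u^2/2}$ and a union bound therefore give
$$P(\mathcal A)\ge1-pe^{-r^2/(8\sigma^2)}=1-p^{1-A^2/8}.$$

We also need the usual cone inequality. If $b$ is supported on $J$ and $|a|\le|b|$, then
$$|(a-b)_{\bar J}|=|a_{\bar J}|\le|b_J|-|a_J|\le|(a-b)_J|.\tag{4}$$

The first lemma is the standard calculation for the Dantzig estimator, going back to [2]. For $c=1$ it gives Theorem 3 of [7].

**Lemma 1.** *Let $\hat\beta\in V$, $\beta\in\mathbb R^p$ and $c\ge1$. Put $J=J(\beta)$, $k=\mathcal M(\beta)$ and $h=D(\hat\beta-\beta)$. If $|h_{\bar J}|\le c|h_J|$, then on $\mathcal A$*
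$$\|X\hat\beta-\mu\|^2\le\|\mu_\beta-\mu\|^2+\frac{9(1+c)^2r^2k}{4\kappa^2(k,c)}.$$

*Proof.* The Cauchy–Schwarz inequality and the definition of $\kappa$ give
$$|h|\le(1+c)|h_J|\le\frac{(1+c)\sqrt k}{\kappa(k,c)}\,\|X_0h\|.\tag{5}$$
Since $\hat\beta\in V$, on $\mathcal A$ we have $|X_0^T(\mu-X\hat\beta)|_\infty\le r+r/2$. Expanding the squared norm of $\mu-\mu_\beta=(\mu-X\hat\beta)+X_0h$, we obtain
$$\|X\hat\beta-\mu\|^2-\|\mu_\beta-\mu\|^2=-2h^TX_0^T(\mu-X\hat\beta)-\|X_0h\|^2\le3r|h|-\|X_0h\|^2.$$
Insert (5) and use $au-u^2\le a^2/4$ with $u=\|X_0h\|$. ∎

Now define
$$K(\beta)=\mathcal M(\beta)+\frac{4}{r^2}\|\mu_\beta-\mu\|^2,\qquad m=\min_{\beta\in\mathbb R^p}K(\beta).$$
The minimum is attained, because it suffices to compare the least squares fits of $\mu$ on the finitely many sets of columns. Fix a minimizer $\beta^*$. The next lemma is the Candès–Plan argument in our setting.

**Lemma 2.** *On $\mathcal A$ we have $\beta^*\in V$.*

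*Proof.* Let $w=\mu-X\beta^*$, fix $j$, and put $a=z_j^Tw$. Add $a/\|x_j\|$ to the $j$th coordinate of $\beta^*$. The support gains at most one element, and the squared residual norm becomes $\|w-az_j\|^2=\|w\|^2-a^2$. Since $K$ cannot decrease, $4a^2/r^2\le1$. Thus $|X_0^Tw|_\infty\le r/2$, and on $\mathcal A$
$$|X_0^T(Y-X\beta^*)|_\infty=|X_0^T(w+\varepsilon)|_\infty\le r.\qquad∎$$

## 3. Main results

### 3.1. The normalized Dantzig estimator

**Theorem 1.** *For any $\mu\in\mathbb R^n$, on $\mathcal A$, and hence with probability at least $1-p^{1-A^2/8}$,*
$$\|\hat\mu_N-\mu\|^2\le\frac{9r^2m}{\kappa^2(m,1)}.$$

*Proof.* By Lemma 2, $|D\hat\beta_N|\le|D\beta^*|$. By (4), Lemma 1 applies to $\hat\beta_N$ and $\beta^*$ with $c=1$. With $k=\mathcal M(\beta^*)\le m$ we have $\|\mu_{\beta^*}-\mu\|^2=r^2(m-k)/4$. Therefore, using $\kappa(m,1)\le1$,
$$\|\hat\mu_N-\mu\|^2\le\frac{r^2(m-k)}4+\frac{9r^2k}{\kappa^2(m,1)}\le\frac{9r^2m}{\kappa^2(m,1)}.\qquad∎$$

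**Corollary 1** (Theorem 5 of [7], strengthened). *Assume (1) and put $s_1=s(1+4B^2/\kappa_\eta^2)$. Then on $\mathcal A$*
$$\|\hat\mu_N-\mu\|^2\le\frac{9r^2s_1}{\kappa^2(s_1,1)}\le\frac{9r^2s_0}{\kappa^2(s_0,1)}.$$
*In particular, (2) holds with probability at least $1-p^{1-A^2/8}$, even with its first two terms deleted.*

*Proof.* By (1) and (3),
$$m\le K(\bar\beta)\le s_1\le\frac{s(1+4B^2)}{\kappa_\eta^2}\le\frac{s_0}{\lambda_{max}}\le s_0.\tag{6}$$
Since $t\mapsto t/\kappa^2(t,1)$ is nondecreasing, the claim follows from Theorem 1. ∎

This completes the proof of (2).

**Remark 1.** Since $m\le K(\beta)$ for every $\beta$, Theorem 1 can also be written as the oracle inequality
$$\|\hat\mu_N-\mu\|^2\le\inf_{\beta\in\mathbb R^p}\frac{36\|\mu_\beta-\mu\|^2+9r^2\mathcal M(\beta)}{\kappa^2(K(\beta),1)},$$
which holds without assumption (1). The coefficient of the approximation error here is not close to one. As Corollary 1 shows, nothing is lost relative to (2), whose last term alone dominates this bound.

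**Remark 2.** By (6), the first bound in Corollary 1 improves the last term of (2) by a factor of at least $\lambda_{max}$. Moreover $\lambda_{max}\ge p/n$, because $X_0^TX_0$ has trace $p$ and rank at most $n$. If $p>n^2$, then $s_0>36n$. Any $n+1$ columns are linearly dependent, so $\kappa(s_0,1)=0$ and the right-hand side of (2) is infinite for every such design. The order $s_1$ does not contain the factor $\lambda_{max}$ responsible for this.

### 3.2. Case of correct model specification

**Corollary 2** (Theorem 6 of [7]). *Let $\mu=X\beta$ and $t=\mathcal M(\beta)$. Then on $\mathcal A$*
$$\|X(\hat\beta_N-\beta)\|^2\le\frac{9r^2t}{\kappa^2(t,1)},\qquad|D(\hat\beta_N-\beta)|\le\frac{6rt}{\kappa^2(t,1)}.$$

*Proof.* The first bound follows from Theorem 1, since $m\le K(\beta)=t$. On $\mathcal A$ we have $\beta\in V$, so (4) shows that $h=D(\hat\beta_N-\beta)$ satisfies (5) with $c=1$ and $k=t$. Inserting the first bound into (5) gives the second. ∎

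### 3.3. The standard Dantzig estimator

For $\hat\beta_D$ only the width of the cone changes. Let $x_{max}$ and $x_{min}$ be the largest and smallest of the norms $\|x_j\|$, and put $q=x_{max}/x_{min}$.

**Theorem 2.** *For any $\mu\in\mathbb R^n$, on $\mathcal A$,*
$$\|\hat\mu_D-\mu\|^2\le\frac{9(1+q)^2r^2m}{4\kappa^2(m,q)}.\tag{7}$$
*If $\mu=X\beta$ and $t=\mathcal M(\beta)$, then on $\mathcal A$*
$$\|X(\hat\beta_D-\beta)\|^2\le\frac{9(1+q)^2r^2t}{4\kappa^2(t,q)},\qquad|D(\hat\beta_D-\beta)|\le\frac{3(1+q)^2rt}{2\kappa^2(t,q)}.\tag{8}$$

*Proof.* For any $b\in V$ put $J=J(b)$, $\delta=\hat\beta_D-b$ and $h=D\delta$. Since $|\hat\beta_D|\le|b|$, inequality (4) gives
$$|h_{\bar J}|\le x_{max}|\delta_{\bar J}|\le x_{max}|\delta_J|\le q|h_J|.$$
By Lemma 2 we may take $b=\beta^*$. Lemma 1 with $c=q$ and $k=\mathcal M(\beta^*)\le m$ then yields
$$\|\hat\mu_D-\mu\|^2\le\frac{r^2(m-k)}4+\frac{9(1+q)^2r^2k}{4\kappa^2(m,q)},$$
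and (7) follows because $\kappa(m,q)\le1$.

If $\mu=X\beta$, then $m\le t$, which gives the first bound in (8). On $\mathcal A$ we may also take $b=\beta$, and then (5) with $c=q$ and $k=t$ gives the second. ∎

The bounds (8) are Theorem 9 of [7]. Theorem 8 of [7] asserts, under (1), inequality (2) for $\hat\mu_D$ with the last term replaced by $9(1+q)^2r^2s_0/\kappa^2(s_0,q)$. By (6) and (7), one quarter of that term alone bounds $\|\hat\mu_D-\mu\|^2$ on $\mathcal A$, so this theorem follows as well.
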